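# An Exponential Price of Safety in Conservative Mean-Variance Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the conservative mean-variance bandit problem (MV-CBP) of Du, Wang and Huang (2021), the empirical mean-variance of the received rewards must stay above a baseline at all times. We ask how long a safe learner needs to move from the default arm to a better arm. We prove that the constraint imposes a speed limit: the move multiplies the elapsed time by $e^{\mathcal L}$, where $\mathcal L=\int dm/\sqrt{H(m)}$ and $H(m)$ is the surplus over the baseline available at mean reward $m$. We give an instance-wise lower bound and a general algorithm that attains the same exponent when enough intermediate arms exist. For a learner with a long initial record of default pulls, the bounds match up to constants. The price of safety is $\exp(\Theta(1/\sqrt\alpha))$ on explicit $K$-armed instances with conservative level $\alpha$. It is $\exp(\Theta(1/\sqrt\rho))$ in low-noise linear bandits with risk tolerance $\rho$, and $\exp(\Theta(\sqrt k))$ in semi-bandits on matroids of rank $k$.

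## 1 Introduction

Conservative bandits (Wu et al. 2016) model a learner who must never fall far behind a trusted default arm. When performance is measured by the mean reward, this protection is cheap: it adds a term to the regret that is polynomial in the problem parameters.

Du, Wang and Huang (2021) extended the model to the mean-variance criterion and again obtained a polynomial additive term. Their result assumes that the slack $\alpha\mathrm{MV}_0$ exceeds twice the squared range of the rewards. This fails for a strict learner (small $\alpha$), for a strongly risk-averse learner (small $\rho$), and for rewards that are sums over many base arms.

In this paper, we ask how quickly a safe learner can *move* in these regimes. Consider a fund that has so far held a deposit and has now found a much better portfolio. An immediate switch raises the sample variance of its record, because the new returns differ from the old ones. The fund can instead pass through intermediate portfolios. At time $t$, a portfolio whose mean is $w$ above the running mean costs about $w^2$ in cumulative variance and moves the running mean by $w/t$. A surplus of $H$ per round therefore supports a speed of only $\sqrt H$ per unit of $\ln t$.

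We turn this calculation into matching lower and upper bounds, summarized in Table 1.

| Problem | Additive regret | Bound | Safety |
|---|---|---|---|
| Mean reward, $K$ arms (Yang et al. 2022) | polynomial | upper and lower | H |
| MV-CBP, $\alpha\mathrm{MV}_0>2$ (Du et al. 2021) | polynomial | upper | S |
| MV-CBP, $K$ arms (Theorem 3) | $\exp(\Theta(1/\sqrt\alpha))$ | upper and lower | H |
| MV-CBP, linear (Theorem 4) | $\exp(\Theta(1/\sqrt\rho))$ | upper and lower | S |
| MV-CBP, matroid (Theorem 5) | $\exp(\Theta(\sqrt k))$ | upper and lower | H |

*Table 1: Cumulative cost of the constraint. The algorithm is safe with certainty (S) or with high probability (H). Our theorems also give the leading constant in each exponent.*

The paper makes three contributions.

- We prove a speed limit for every safe algorithm that starts at the default arm, even one that knows all reward distributions.
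- We design GlideCB, which converts a standard bandit algorithm into a safe one and travels at this limit.
- We compute the exponent for $K$-armed, linear and combinatorial problems. Du et al. listed MV-CBP beyond the $K$-armed setting as future work.

### 1.1 Related Work

**Conservative Bandit Literature.** Constraints on the expected reward were studied for $K$-armed bandits (Wu et al. 2016), linear bandits (Kazerouni et al. 2017) and combinatorial bandits (Zhang et al. 2019). Yang et al. (2022) give nearly matching polynomial bounds in the first two cases. The closest work is Du et al. (2021), whose mean-variance model we use. Paying for exploration with default pulls, as our first phase does, comes from these papers.

**Mean-variance Bandit Literature.** Sani, Lazaric and Munos (2012) introduced the regret used here and identified the exploration risk caused by mixing arms with different means. Vakili and Zhao (2016) determined the optimal regret orders without constraints. Hou, Tan and Zhong (2023) constrain the variance of each chosen super arm, which does not couple different rounds.

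**Reachability Literature.** Fournier et al. (2017) study approachability when the running average must remain in a given set. For non-convex sets they steer through intermediate targets with high probability, and our use of intermediate arms follows that idea. Hosseini, Abbasi-Yadkori and Vakili (2026) bound regret under sliding-window constraints through a transition diameter. We determine the transition time for the mean-variance constraint. Our integral has the form of a travel time in classical mechanics, and the lower bound uses a discrete form of the usual comparison between length and energy.

## 2 Problem Formulation

**Conservative Mean-Variance Bandits (MV-CBP).** Each regular arm $x\in\mathcal X$ has i.i.d. rewards in $[0,1]$ with mean $\mu_x$, variance $\sigma_x^2$ and mean-variance $\mathrm{MV}_x=\rho\mu_x-\sigma_x^2$. The default arm $x_0$ pays a known constant $\mu_0\in(0,1]$, so $\mathrm{MV}_0=\rho\mu_0$. Dividing the rewards and $\rho$ by $\lambda$ divides all mean-variances by $\lambda^2$, so we assume $0<\rho\le1$. Given $\alpha\in(0,1)$, define
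$$b=(1-\alpha)\mathrm{MV}_0,\qquad s=\alpha\mathrm{MV}_0,\qquad u=\sqrt s/10,\qquad h_x=\mathrm{MV}_x-b .$$
We call $h_x$ the *surplus* of arm $x$. The default arm has surplus $s$.

At time $t$ the learner plays $x_t$ and receives $r_t$. Let $m_t=\frac1t\sum_{j\le t}r_j$. The constraint $\widehat{\mathrm{MV}}_t\ge b$ on the empirical mean-variance reads
$$V_t:=\sum_{j\le t}\big[\rho r_j-b-(r_j-m_t)^2\big]\ge0\qquad\text{for all }t\ge1. \tag{1}$$
An algorithm is *$\delta$-safe* on an instance if (1) holds with probability at least $1-\delta$.

Let $x_*$ be an optimal regular arm, with mean $\mu_*$ and surplus $h_*>s$. This forces $\Gamma:=\mu_*-\mu_0>0$. We assume $\Gamma\ge2u$, since otherwise the exponent below is bounded. Write
$$a_t=\mu_{x_t},\quad \eta_t=r_t-a_t,\quad \bar a_t=\frac1t\sum_{j\le t}a_j,\quad S_t=\sum_{j\le t}(a_j-\bar a_t)^2,\quad \Delta_x=h_*-h_x .$$
The pseudo-regret of Sani et al. and Du et al., multiplied by $T$, equals
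$$\mathcal R_T=\sum_{t\le T}\Delta_{x_t}+4S_T .$$
It is nondecreasing in $T$. We also use the gap of the distant arms and a noise scale:
$$\gamma=\inf\{\Delta_x: x\in\mathcal X\cup\{x_0\},\ |\mu_x-\mu_*|>u\},\qquad \nu=\max\Big\{s,\ \rho^2,\ \sup_x\sqrt{\mathbb E_x(r-\mu_x)^4}\Big\}\le1 .$$

**Frontiers and Travel Time.** Fix $\kappa\ge1$. A *frontier* is a function $H:\mathbb R\to[s/\kappa,\kappa s]$ with total variation at most $\kappa s$ such that $h_x\le H(\mu_x)$ for all $x\in\mathcal X$. Its *travel time* is
$$\mathcal L(m)=\int_{\mu_0}^m\frac{dy}{\sqrt{H(y)}},\qquad \mathcal L=\mathcal L(\mu_*).$$
The frontier is *$\zeta$-attained* if for every $m\in[\mu_0,\mu_*]$ some regular arm satisfies
$$|\mu_x-m|\le\zeta\sqrt s\qquad\text{and}\qquad h_x\ge H(m)-\zeta s .$$

Every instance has the frontier $H\equiv h_*$, with $\kappa=h_*/s$ and $\mathcal L=\Gamma/\sqrt{h_*}$. Under the assumption of Du et al., this travel time is below one.

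The symbols $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. The $\sigma$-field $\mathcal F_{t-1}$ contains the history and the choice of $x_t$.

## 3 A General Solution to MV-CBP

We first prove the speed limit, then give an algorithm that attains it, and then present three applications. The technical tools and the proofs for the applications are in the supplementary material.

### 3.1 The Speed Limit

The *null instance* is the one in which every regular arm always pays zero.

**Theorem 1.** *Fix an algorithm, a frontier $H$ and an integer $n\ge1$. Let $\chi=\sqrt{\nu/s}\;n^{-1/6}$.*

*(i) With probability at least $3/4$, the following holds for all $T\ge n$. If the first $n$ pulls are default pulls and $V_t\ge0$ for all $t\le T$, then*
$$\mathcal L(\bar a_T)\le\ln(T/n)+C(1+\chi).$$

*(ii) Suppose that with probability at least $1/2$ the algorithm starts with $n$ default pulls and satisfies (1). Then, with probability at least $1/4$,*
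$$\mathcal R_T\ge c\min\{\gamma T,\ s\,n\,e^{\mathcal L-C\chi}\}\qquad\text{for all }T.$$

*(iii) Any algorithm that is $1/4$-safe on both the given instance and the null instance meets the hypothesis of (ii) with $n=\max\{1,\lfloor\mu_0^2/s\rfloor\}$.*

*Proof.* (i) Replace the single value $H(\mu_0)$ by $\max\{H(\mu_0),s\}$. This changes no integral, keeps the total variation at most $3\kappa s$, and makes $H$ dominate the default arm too. Let $g_t=\frac1t\sum_{j\le t}H(a_j)$. By Lemma 1, with probability at least $3/4$, every $t$ with $V_t\ge0$ satisfies
$$S_t\le D_t:=tg_t+C_0\nu t^{2/3}. \tag{2}$$
The sequence $D_t$ is increasing. We also use the elementary relations
$$S_t-S_{t-1}=t(t-1)(\bar a_t-\bar a_{t-1})^2,\qquad t(\bar a_t-\bar a_{t'})^2\le S_{t'}\quad(t\le t'). \tag{3}$$

*Early rounds.* Let $n_1=\max\{n,\lceil(\nu/s)^3\rceil\}$. If $n_1>n$, then $D_t\le C\nu t^{2/3}$ for $t\le n_1$. By (3), $|\bar a_{t'}-\bar a_t|\le C\sqrt\nu\,t^{-1/6}$ whenever $n\le t\le t'\le\min\{2t,n_1,T\}$. Summing over $t=n,2n,4n,\dots$ and using $\bar a_n=\mu_0$ gives
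$$\mathcal L(\bar a_t)\le C\chi\qquad\text{for }n\le t\le\min\{n_1,T\}. \tag{4}$$
This also holds when $n_1=n$. We may therefore assume $T>n_1$ and $\bar a_T>\bar a_{n_1}$.

*Later rounds.* For $t>n_1$ we have $D_t\le tg_t\big(1+C(n_1/t)^{1/3}\big)\le Cst$. Let $d_t=|\bar a_t-\bar a_{t-1}|$. By (3) and the AM-GM inequality,
$$\frac{d_t}{\sqrt{g_t}}=\sqrt{\frac{S_t-S_{t-1}}{D_t}\cdot\frac{D_t}{t(t-1)g_t}}\le\frac{S_t-S_{t-1}}{2D_t}+\frac{1+C(n_1/t)^{1/3}}{2(t-1)} .$$
Summation by parts and (2) give
$$\sum_{t=n_1+1}^T\frac{S_t-S_{t-1}}{D_t}\le1+\sum_{t=n_1+1}^{T-1}\Big(1-\frac{D_t}{D_{t+1}}\Big)\le1+\ln\frac{D_T}{D_{n_1+1}}\le\ln\frac T{n_1}+C .$$
Hence
$$\sum_{t=n_1+1}^T\frac{d_t}{\sqrt{g_t}}\le\ln\frac T{n_1}+C. \tag{5}$$

*From the sum to the integral.* Let $I_t$ be the interval between $\bar a_{t-1}$ and $\bar a_t$, for $n_1<t\le T$. For $m\in I_t$,
$$\frac1t\sum_{j\le t}(a_j-m)^2\le \frac{S_t}t+d_t^2\le Cs .$$
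Lemma 2(b) gives $g_t\le H(m)+\psi(m)$, where $\psi\ge0$ does not depend on $t$ and $\int\psi\le Cs^{3/2}$. The intervals $I_t$ cover $[\bar a_{n_1},\bar a_T]$, so the left side of (5) is at least
$$\int_{\bar a_{n_1}}^{\bar a_T}\frac{dm}{\sqrt{H(m)+\psi(m)}}\ge\mathcal L(\bar a_T)-\mathcal L(\bar a_{n_1})-\frac12\Big(\frac\kappa s\Big)^{3/2}\int\psi .$$
Together with (4), this proves (i).

(ii) The event in the hypothesis and the event in (i) hold together with probability at least $1/4$. On their intersection, $T<n$ gives $\mathcal R_T\ge\Delta_{x_0}T\ge\gamma T$. For $T\ge n$, put
$$T_1=\min\big\{T,\ \max\{n,\lfloor ne^{\mathcal L-C'(1+\chi)}\rfloor\}\big\}.$$
For a large enough constant $C'$ we have $\bar a_{T_1}\le\mu_*-2u$. If $T_1=n$, this follows from $\Gamma\ge2u$. Otherwise it follows from (i) and $\mathcal L(\mu_*-2u)\ge\mathcal L-\sqrt\kappa/5$. There are two cases.

- If $|\bar a_T-\mu_*|\le3u/2$, then (3) gives $4S_T\ge u^2T_1$.
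- Otherwise, every round has $|a_t-\mu_*|>u$ or $|a_t-\bar a_T|\ge u/2$. Thus $\mathcal R_T\ge T\min\{\gamma,u^2\}$.

In both cases $\mathcal R_T\ge\min\{\gamma T,u^2T_1\}$. The claim follows because $\gamma\le\Delta_{x_0}\le\kappa s$.

(iii) On the null instance, a first regular pull at a time $t\le n$ gives
$$V_t=(t-1)s-b-\tfrac{t-1}t\mu_0^2<0 .$$
Such a pull therefore has probability at most $1/4$. Before the first regular pull, the history has the same law on all instances. A union bound finishes the proof. ∎

**Remark 1.** Parts (i) and (ii) allow the algorithm to know the instance. Without the constraint, one initial default pull costs at most $\Delta_{x_0}+4\Gamma^2$. With the constraint, and $\nu=O(s)$, the same pull eventually costs $\Omega(se^{\mathcal L})$. The proof uses (1) only up to time $T$, so it also covers algorithms tuned to a horizon.

### 3.2 Algorithm for MV-CBP

GlideCB (Algorithm 1) uses two subroutines.

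- An *estimator* with cost $W\ge2$. Given $(\epsilon',\delta')$, it makes $\lceil W\epsilon'^{-2}\ln(W/\delta')\rceil$ regular pulls. It returns $\hat\mu_x\in[0,1]$ and $\hat h_x$ that, with probability at least $1-\delta'$, are within $\epsilon'$ of $\mu_x$ and $h_x$ for all $x\in\mathcal X$.
- A *standard algorithm* $\mathcal A_S$. It satisfies $\mathbb E[\mathcal R_T]\le B(T)$ when run alone on any candidate set $\mathcal X'$ from Line 2 that contains $x_*$.

We assume that all maxima over arms are attained, as they are in our applications. Put $\epsilon=s^{3/2}$. A regular arm is *affordable* at time $t$ if its surplus covers its exploration risk:
$$\hat h_x-(\hat\mu_x-m_{t-1})^2\ge4\epsilon .$$

> **Algorithm 1: GlideCB**
>
> **Input:** $\alpha,\rho,\mu_0$, confidence $\delta\in(0,1/4]$, length $n\ge0$ of the initial record.
>
> 1. Play $x_0$ for $n$ rounds.
> 2. *(Survey)* For $i=0,1,\dots$:
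>    - Run the estimator with $(2^{-i}\epsilon,\,2^{-i-2}\delta)$, playing $x_0$ for $\lceil3/s\rceil$ rounds before each of its pulls.
>    - Set $\mathcal X'=\{x:\hat h_x\ge\max_y\hat h_y-2^{1-i}\epsilon\}$.
>    - Leave the loop if $|\hat\mu_x-\hat\mu_y|\le3u$ for all $x,y\in\mathcal X'$.
> 3. *(Glide)* While some arm of $\mathcal X'$ is not affordable:
>    - Play the affordable arm of $\mathcal X$ with the largest $\hat\mu_x$.
>    - If there is none, repeat the last glide arm forever, or $x_0$ if there has been no glide round.
> 4. Run $\mathcal A_S$ on $\mathcal X'$.

The parameter $n$ models a record inherited by the learner. A learner who is free to choose takes $n=0$. Let $\Delta_{\min}$ be the smallest gap of any arm other than $x_*$, including $x_0$.

**Theorem 2.** *GlideCB is $\delta$-safe on every instance for which the estimator is valid, including instances where $x_0$ is optimal.*

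*Suppose further that $H$ is a $\zeta$-attained frontier, $\gamma>0$ and $s,\zeta\le c$. Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that, for all $T$,*
$$\mathbb E[\mathcal R_T\mathbf 1_{\mathcal E}]\le B(T)+Cs\,(n+P)\,e^{(1+C\zeta)\mathcal L},$$
*where*
$$P=\frac{W}{s\epsilon_*^2}\ln\frac W{\delta\epsilon_*},\qquad \epsilon_*=\min\{s^{3/2},\gamma\}.$$

*If $\Delta_{\min}>0$ and the survey is continued until $|\mathcal X'|=1$, then on $\mathcal E$ the second term alone bounds $\sup_T\mathcal R_T$, with $\Delta_{\min}$ in place of $\gamma$.*

*Proof.* Let $\tau_0$ and $\tau$ be the times at which the survey and the glide end. Let $N$ be the number of regular pulls in the survey. Then
$$\tau_0\ge N\ge2\epsilon^{-2}\ln(8/\delta),\qquad 3N/s\le\tau_0\le n+5N/s,\qquad |m_{\tau_0}-\mu_0|\le s/3 .$$
With probability at least $1-\delta/2$, all calls to the estimator are accurate. Assume this from now on.

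*Step 1: safety.* Let $\phi_z(r)=\rho r-b-(r-z)^2$. Then $V_t=\max_z\sum_{j\le t}\phi_z(r_j)$, with the maximum at $z=m_t$. Consequently,
$$V_{t'}\ge V_t+\sum_{t<j\le t'}\phi_{m_t}(r_j)\quad(t'\ge t),\qquad \mathbb E_x\phi_z(r)=h_x-(\mu_x-z)^2. \tag{6}$$
With $z=\mu_0$, a default pull contributes $s$ and a regular pull contributes at least $-2$. So (1) holds throughout the survey, and $V_{\tau_0}\ge N$. The same argument covers playing $x_0$ forever afterwards.

In the remaining cases, assign a centre $z_j$ to each round $j>\tau_0$. It is $m_{j-1}$ in a glide round and $m_\tau$ in Line 4. When the last glide arm is repeated, the centre of that glide round is kept. By (6),
$$V_t\ge N+\sum_{\tau_0<j\le t}\phi_{z_j}(r_j).$$
Each arm played passed the affordability test at its centre, and estimation changes the left side of that test by at most $3\epsilon$. Each summand therefore has conditional mean at least $\epsilon$, and it lies in an interval of length $2$. By Fact 1, $V_t\ge N/2$ for all $t\ge\tau_0$, except with probability $e^{-\epsilon N}\le\delta/4$. This proves safety.

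Let $\xi_t=\sum_{\tau_0<j\le t}\eta_j/j$. By Fact 1, $\sup_t|\xi_t|\le\epsilon$ except with probability $2e^{-2\epsilon^2\tau_0}\le\delta/4$. Let $\mathcal E$ be the intersection of these two events with the accuracy of the estimator. We work on $\mathcal E$ below.

*Step 2: the survey.* At stage $i$, the set $\mathcal X'$ contains $x_*$, and its arms have gaps at most $2^{2-i}\epsilon$. Once this is below $\gamma$, their means are within $u$ of $\mu_*$, and the survey stops. Summing the costs of the stages gives $\tau_0\le n+CP$. If instead we wait until $2^{2-i}\epsilon<\Delta_{\min}$, then $\mathcal X'=\{x_*\}$.

Every $x$ in the final set $\mathcal X'$ has $\hat h_x\ge s-3\epsilon$ and $|\hat\mu_x-\mu_*|\le4u$. All these arms are thus affordable whenever $|m_{t-1}-\mu_*|\le3u$. Also, $m_{\tau_0}<\mu_*+3u$, and later steps of $m_t$ have size at most $1/\tau_0\le\epsilon$. Hence every glide round starts with $m_{t-1}<\mu_*-3u$.

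*Step 3: the speed of the glide.* Define
$$\underline H(m)=\inf_{|y-m|\le\sqrt{\kappa s}}H(y),\qquad v(m)=\min\Big\{\sqrt{\underline H(m)},\ \mu_*-m\Big\},\qquad \beta=C_1(\zeta+\sqrt s).$$
We first take $C_1$ large, and then take $s,\zeta$ small enough that $\beta\le1/5$.

Suppose $m=m_{t-1}\in[\mu_0-s,\ \mu_*-3u)$. Then $v=v(m)\ge c\sqrt s$. The point $m'=m+(1-\beta)v$ lies in $[\mu_0,\mu_*]$ and satisfies $H(m')\ge v^2$. Since $H$ is $\zeta$-attained, some arm $x$ has
$$|\hat\mu_x-m'|\le\zeta\sqrt s+\epsilon\le\beta v/2,\qquad \hat h_x-(\hat\mu_x-m)^2\ge\beta v^2/2-\zeta s-\epsilon\ge4\epsilon .$$
This arm is affordable. The arm actually played therefore satisfies
$$\hat\mu_{x_t}-m_{t-1}\ge(1-\tfrac32\beta)v,\qquad a_t-m_{t-1}\ge(1-2\beta)v. \tag{7}$$

Put $y_t=m_t-\xi_t$, so that $y_t-y_{t-1}=(a_t-m_{t-1})/t$. By induction, $y_t$ increases during the glide and $m_t\ge y_{\tau_0}-\epsilon\ge\mu_0-s$. Thus (7) holds in every glide round.

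For $y\in[y_{t-1},y_t]$ we have $|y-m_{t-1}|\le2\epsilon$. With $\ell=2\sqrt{\kappa s}$ and $\omega_\ell$ as in Lemma 2,
$$\frac1{v(m_{t-1})}\le\frac1{\sqrt{H(y)}}+\frac{C\omega_\ell(y)}{s^{3/2}}+\frac{\mathbf 1\{y\ge\mu_*-\ell\}}{3u}.$$
The intervals $[y_{t-1},y_t]$ do not overlap and lie in $[\mu_0-s,\mu_*]$. Over this range the right side integrates to at most $\mathcal L+C$. Therefore the glide ends, and
$$(1-2\beta)\ln\frac{\tau+1}{\tau_0+1}\le\sum_{t=\tau_0+1}^{\tau}\frac{y_t-y_{t-1}}{v(m_{t-1})}\le\mathcal L+C .$$
Since $\sqrt s\,\mathcal L\le\sqrt\kappa$, we obtain
$$\tau\le C\tau_0\,e^{(1+C\zeta)\mathcal L}. \tag{8}$$

*Step 4: regret.* The $N\le s\tau/3$ regular pulls of the survey have gaps at most $2$. Every other round $t\le\tau$ has $\Delta_{x_t}\le\kappa s$.

Affordability gives $|a_t-m_{t-1}|\le\sqrt{\kappa s}$ in glide rounds, and $|\mu_*-m_\tau|\le\sqrt{\kappa s}$. Hence $|m_\tau-m_t|\le\sqrt{\kappa s}\ln(\tau/t)+2\epsilon$ for $\tau_0\le t\le\tau$. Every glide or default round $t\le\tau$ thus satisfies
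$$|a_t-\mu_*|\le C\sqrt s\,\big(1+\ln(\tau/t)\big).$$
Since $\sum_{t\le\tau}(1+\ln(\tau/t))^2\le5\tau$,
$$\sum_{t\le\tau}\big[\Delta_{x_t}+4(a_t-\mu_*)^2\big]\le Cs\tau .$$

This bounds $\mathcal R_T$ for $T\le\tau$. For $T>\tau$, let $a'$ be the average of $a_t$ over $\tau<t\le T$. Then $|a'-\mu_*|\le4u$ and $S_T\le\sum_{t\le T}(a_t-a')^2$. So $\mathcal R_T$ is at most $Cs\tau$ plus the regret of $\mathcal A_S$ on its own rounds. That regret is nonnegative, has conditional expectation at most $B(T)$ given the history up to $\tau$, and vanishes if $\mathcal X'=\{x_*\}$. Now apply (8). ∎

**Remark 2.** Suppose $\zeta=O(\sqrt s)$ and the learner inherits a record of $n\ge P$ default pulls. Then $\chi\le1$, and Theorems 1 and 2 determine the additive cost up to constants:
$$\Theta\big(\alpha\mathrm{MV}_0\cdot n\cdot e^{\mathcal L}\big).$$
Under a mean-reward constraint, default pulls only make later decisions easier. Under the mean-variance constraint, doubling the record doubles the time needed to leave it.

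In the applications, a *safe algorithm* is one that is $1/4$-safe on every instance of the model, including the null instance. GlideCB runs with $n=0$. For finite arm sets, its survey continues until $|\mathcal X'|=1$.

### 3.3 Application to Multi-Armed Bandits

Let $\rho=1$ and $\mu_0=1/2$. For $i\in[K]$, let arm $i$ have any distribution on $[0,1]$ with
$$\mu_i=\frac12+\frac i{5K},\qquad \sigma_i^2=\Big(\frac15-\frac{3\alpha}2\Big)\frac iK .$$

**Theorem 3.** *Let $\alpha\le c$, $K\ge C/\sqrt\alpha$ and $\mathcal L=\frac{2\sqrt2}{15\sqrt\alpha}$. On this instance, every safe algorithm has*
$$\mathbb E[\mathcal R_T]\ge c\min\big\{\alpha^{3/2}T,\ e^{\mathcal L-C\alpha^{-1/3}}\big\}.$$
*With probability at least $1-\delta$, GlideCB satisfies (1) and*
$$\sup_T\mathcal R_T\le\mathrm{poly}(K)\ln(1/\delta)\,e^{\mathcal L+C/(\alpha K)} .$$

**Remark 3.** For $K=\lceil1/\alpha\rceil$ and fixed $\delta$, the price is $e^{(1+o(1))\mathcal L}$ as $\alpha\to0$. For $K=\lceil C/\sqrt\alpha\rceil$, it is $e^{\Theta(K)}$, although all gaps are $\Omega(K^{-3})$. So the polynomial bound of Du et al. does not extend to small slack, even on instances where the optimal arm can be reached safely with high probability.

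### 3.4 Application to Linear Bandits

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with $\mu_x=x^\top\theta^*$. The noise has the same unknown variance $\sigma^2$ for all regular arms and a known bound $|\eta_t|\le\bar\sigma$. Let $B_{\rm lin}(T)$ bound the ordinary expected regret of a linear bandit algorithm on compact subsets of $\mathcal X$. For example, LinUCB gives $\tilde O(d\sqrt T)$ under the usual norm bounds (Abbasi-Yadkori et al. 2011). Constants here may depend on $\alpha$ and $\mu_0$.

**Theorem 4.** *Suppose $\rho\le c$ and $\alpha\mathrm{MV}_0\ge100(d+1)^2\bar\sigma^2$. A variant of GlideCB satisfies (1) with probability one on every such instance. If $h_*>s$, $\Gamma\ge2u$ and some regular arm has mean at most $\mu_0$, then it achieves*
$$\mathbb E[\mathcal R_T]\le5B_{\rm lin}(T)+\mathrm{poly}(d,1/\rho)\,e^{\mathcal L},\qquad \mathcal L=\frac{2\Gamma}{\sqrt{s-\sigma^2}+\sqrt{s-\sigma^2+\rho\Gamma}} .$$
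*On each of these instances, every safe algorithm has $\mathbb E[\mathcal R_T]\ge c\min\{\gamma T,e^{\mathcal L}\}$.*

**Remark 4.** This guarantee has the form sought by Du et al.: safety with certainty, expected regret, and an additive term independent of $T$. For fixed $\Gamma$, that term is $\exp(\Theta(1/\sqrt\rho))$. Solving $\mathcal L(m)=\ln(t/n)$ shows that the limiting trajectory is uniformly accelerated in logarithmic time:
$$m=\mu_0+\sqrt{s-\sigma^2}\,\ln(t/n)+\tfrac\rho4\ln^2(t/n).$$

### 3.5 Application to Combinatorial Bandits

There are $K$ base arms with independent rewards in $[0,1]$, means $w_e$ and variances $\sigma_e^2\le\bar v$. The super arms are the bases of a matroid of rank $k$, such as $k$-subsets or spanning trees. The learner observes the rewards of the chosen base arms and receives their sum. The default arm pays $\mu_0=p_0k$.

We state the result in these unnormalized units. Constants may depend on $\alpha,\rho,p_0$ and $\bar v$. With $\mathcal P$ the base polytope, define on $[\mu_0,\mu_*]$
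$$H(m)=\max\Big\{\sum_e\lambda_e(\rho w_e-\sigma_e^2):\ \lambda\in\mathcal P,\ \sum_e\lambda_ew_e=m\Big\}-b. \tag{9}$$

**Theorem 5.** *Suppose $\alpha\rho p_0>\bar v$, $k\ge C$, $\Delta_{\min}>0$, and some super arm has mean at most $\mu_0$. The travel time of (9) is $\mathcal L=\Theta(\Gamma/\sqrt k)$. On each such instance, every safe algorithm has*
$$\mathbb E[\mathcal R_T]\ge c\min\{\Delta_{\min}T,\ k^2e^{\mathcal L}\}.$$
*With probability at least $1-\delta$, GlideCB satisfies (1) and*
$$\sup_T\mathcal R_T\le\mathrm{poly}(K,1/\Delta_{\min})\ln(1/\delta)\,e^{\mathcal L}.$$

**Remark 5.** The exponent is of order $\sqrt k$ whenever the optimal super arm improves on the default mean by a constant per item. For example, choose any $k$ of $2k$ Bernoulli arms, half with mean $0.1$ and half with mean $0.9$. With $\rho=1$, $p_0=1/2$ and $\alpha=0.2$,
$$\mathcal L=2(\sqrt{0.41}-0.1)\sqrt k\approx1.08\sqrt k .$$

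A positive $\delta$ is necessary in this example. Suppose $m_t>\mu_0+1+2\sqrt k$. With positive probability, the next $t$ rewards all lie within $1$ of $\mu_0$, whichever arms are played. The empirical variance at time $2t$ then exceeds $k$, which violates (1). So an algorithm that is safe with certainty keeps $m_t\le\mu_0+1+2\sqrt k$ forever, and for large $k$ its regret is linear in $T$.

## 4 Conclusion and Future Works

A sample-path mean-variance constraint limits how fast the running mean can change. Moving from the default arm to the optimal arm multiplies the elapsed time by $\exp\int dm/\sqrt{H(m)}$, and playing the farthest affordable arm attains this rate. The resulting price is exponential in standard bandit models.

Several questions remain. Our bounds match only when the frontier is densely attained and comparable to the slack. Without an inherited record, we determine the leading exponent but not the lower-order factors. We have not addressed the computational cost of finding the best affordable super arm. It would also be useful to remove the factor $d^2$ from the noise condition in Theorem 4.

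## References

- Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NIPS*.
- Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74(1).
- Du, Y.; Wang, S.; and Huang, L. 2021. A one-size-fits-all solution to conservative bandit problems. *AAAI*. arXiv:2012.07341.
- Fournier, G.; Kuperwasser, E.; Munk, O.; Solan, E.; and Weinbaum, A. 2017. Approachability with constraints. arXiv:1712.00781.
- Gelfand, I.; Goresky, M.; MacPherson, R.; and Serganova, V. 1987. Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.* 63.
- Hosseini, S. M. H.; Abbasi-Yadkori, Y.; and Vakili, S. 2026. Linear bandits under exact sliding-window constraints. arXiv:2610.08745.
- Hou, Y.; Tan, V. Y. F.; and Zhong, Z. 2023. Probably anytime-safe stochastic combinatorial semi-bandits. arXiv:2301.13393.
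- Kazerouni, A.; Ghavamzadeh, M.; Abbasi-Yadkori, Y.; and Van Roy, B. 2017. Conservative contextual linear bandits. *NIPS*.
- Sani, A.; Lazaric, A.; and Munos, R. 2012. Risk-aversion in multi-armed bandits. *NIPS*.
- Vakili, S.; and Zhao, Q. 2016. Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.
- Wu, Y.; Shariff, R.; Lattimore, T.; and Szepesvári, C. 2016. Conservative bandits. *ICML*.
- Yang, Y.; Wu, T.; Zhong, H.; Garcelon, E.; Pirotta, M.; Lazaric, A.; Wang, L.; and Du, S. S. 2022. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*.
- Zhang, X.; Li, S.; Liu, W.; and Zhang, S. 2019. Contextual combinatorial conservative bandits. arXiv:1911.11337.

# Supplementary Material

## A Technical Tools

**Fact 1** (Hoeffding's lemma with Ville's inequality). *Let $Y_j$ be adapted and let $y>0$.*

*(a) If each $Y_j$ lies conditionally in an interval of length $2$ and has conditional mean at least $\epsilon>0$, then $\Pr[\inf_t\sum_{j\le t}Y_j\le-y]\le e^{-2\epsilon y}$.*

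*(b) If the $Y_j$ are martingale differences lying conditionally in intervals of deterministic lengths $l_j$, then $\Pr[\sup_t|\sum_{j\le t}Y_j|\ge y]\le2\exp(-2y^2/\sum_jl_j^2)$.*

**Fact 2** (Awerbuch and Kleinberg 2008). *A compact set $\mathcal X$ spanning $\mathbb R^d$ contains points $e_1,\dots,e_d$ such that every $x\in\mathcal X$ equals $\sum_i\lambda_i(x)e_i$ with all $|\lambda_i(x)|\le1$.*

**Fact 3** (Gelfand et al. 1987). *The endpoints of an edge of a matroid base polytope are bases that differ by exchanging one element.*

**Lemma 1.** *Suppose all surpluses are at most $\kappa s$. For every algorithm, with probability at least $3/4$, every $t$ with $V_t\ge0$ satisfies*
$$S_t\le\sum_{j\le t}h_{x_j}+C_0\nu t^{2/3},$$
*where $C_0$ depends only on $\kappa$.*

*Proof.* We start with a standard bound of Hájek–Rényi type. Let $A_t$ be predictable and nondecreasing, with $A_0=0$ and $A_1\ge1$. Let $U_j$ be martingale differences with $\mathbb E[U_j^2\mid\mathcal F_{j-1}]\le A_j-A_{j-1}$. The martingale $\sum_jU_jA_j^{-2/3}$ has total variance at most $1+\int_1^\infty A^{-4/3}dA=4$. By Doob's inequality, its absolute value stays below $6$ with probability at least $8/9$. On that event, summation by parts gives
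$$\Big|\sum_{j\le t}U_j\Big|\le12A_t^{2/3}\qquad\text{for all }t. \tag{10}$$

Let $\bar\eta_t=\frac1t\sum_{j\le t}\eta_j$. Put $f_1=0$ and $f_j=\frac{j-1}j(a_j-\bar a_{j-1})$ for $j\ge2$. Then $f_j$ is predictable and $f_j^2\le S_j-S_{j-1}$. Welford's recursion for the sample covariance gives
$$\sum_{j\le t}(a_j-\bar a_t)(\eta_j-\bar\eta_t)=\sum_{j=2}^tf_j(\eta_j-\bar\eta_{j-1}).$$
Substituting $r_j=a_j+\eta_j$ into (1), we obtain
$$V_t=\sum_{j\le t}h_{x_j}-S_t+\sum_{j\le t}Z_j+2\sum_{j=2}^tf_j\bar\eta_{j-1}+t\bar\eta_t^2,$$
where $Z_j=\rho\eta_j-(\eta_j^2-\sigma_{x_j}^2)-2f_j\eta_j$.

Set $A_t=t+S_t/\nu$. The $Z_j$ are martingale differences with
$$\mathbb E[Z_j^2\mid\mathcal F_{j-1}]\le3(2\nu^2+4\nu f_j^2)\le12\nu^2(A_j-A_{j-1}).$$
Apply (10) to $Z_j/(\sqrt{12}\,\nu)$, and also to $\eta_j/\sqrt\nu$ with $t$ in place of $A_t$. With probability at least $7/9$, for all $t$,
$$\Big|\sum_{j\le t}Z_j\Big|\le C\nu A_t^{2/3},\qquad |\bar\eta_t|\le C\sqrt\nu\,t^{-1/3}.$$
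On this event $t\bar\eta_t^2\le C\nu t^{1/3}$. By Cauchy–Schwarz,
$$\Big|\sum_{j=2}^tf_j\bar\eta_{j-1}\Big|\le C\sqrt{S_t\nu}\;t^{1/6}\le C\nu A_t^{2/3}.$$
Thus $V_t\ge0$ implies $S_t\le\sum_{j\le t}h_{x_j}+C\nu A_t^{2/3}$. Since $h_{x_j}\le\kappa\nu$, this gives $A_t\le(1+\kappa)t+CA_t^{2/3}$, and hence $A_t\le Ct$. Substituting back proves the lemma. ∎

**Lemma 2.** *Let $H:\mathbb R\to\mathbb R$ have finite total variation $Q$. Let $F(m)$ be its variation on $(-\infty,m]$, and put $\omega_\ell(m)=F(m+\ell)-F(m-\ell)$.*

*(a) If $|y-m|\le\ell$, then $|H(y)-H(m)|\le\omega_\ell(m)$. Moreover, $\int\omega_\ell=2\ell Q$.*

*(b) Let $\psi=\sum_{i\ge0}4^{1-i}\omega_{2^i\ell}$. Then $\int\psi=16\ell Q$. If $\frac1t\sum_{j\le t}(a_j-m)^2\le\ell^2$, then $\frac1t\sum_{j\le t}H(a_j)\le H(m)+\psi(m)$.*

*Proof.* Part (a) follows from the definition of $F$ and Fubini's theorem. For (b), group the indices $j$ by the least $i\ge0$ with $|a_j-m|\le2^i\ell$. By Chebyshev's inequality, group $i$ contains at most a fraction $4^{1-i}$ of the indices. Apply (a) to each group and sum. ∎

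## B Proof for Multi-Armed Bandits

Here $s=\alpha/2$. The distributions exist because $0\le\sigma_i^2\le0.2<\mu_i(1-\mu_i)$. A direct calculation gives $h_i=s(1+3i/K)$.

Let $H$ rise linearly from $s$ at $0.5$ to $4s$ at $0.7$, and be constant on either side. This is a frontier with $\kappa=4$ and $\mathcal L=2/(15\sqrt s)$. Rounding a mean up to the next arm shows that it is $\zeta$-attained with $\zeta=1/(5K\sqrt s)$. Also $\gamma\ge15su$ and $\Delta_{\min}=3s/K$.

For the lower bound, use Theorem 1 with $n=\lfloor1/(4s)\rfloor$. Then $sn\ge1/8$, and $\nu\le1$ gives $\chi\le Cs^{-1/3}$.

For the upper bound, sample all arms equally and apply Hoeffding's inequality to the rewards and their squares. This is an estimator with $W=O(K)$. Theorem 2 applies with $\zeta\mathcal L=O(1/(\alpha K))$ and $1/\alpha\le K^2$. This proves Theorem 3. ∎

## C Algorithm and Proof for Linear Bandits

**Frontier and lower bound.** Let $H(m)=s-\sigma^2+\rho(m-\mu_0)$ on $[\mu_0,\mu_*]$, extended by constants. This is a frontier with $\kappa=\max\{2,1/(\alpha\mu_0)\}$, and its travel time is the stated $\mathcal L$. It is $0$-attained because $\mathcal X$ is convex. We have $\nu\le Cs$, and the null instance is the case $\theta^*=0$ without noise. Theorem 1 gives the lower bound, since $sn\ge\mu_0^2/2$.

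**Estimator.** Assume without loss of generality that $\mathcal X$ spans $\mathbb R^d$. Sample the arms $e_i$ of Fact 2 equally, and let $\bar r_i$ be their sample means. Let $\hat\mu_x$ be $\sum_i\lambda_i(x)\bar r_i$ clipped to $[0,1]$. Let $\hat\sigma^2$ be the sample variance of $e_1$, and put $\hat h_x=\rho\hat\mu_x-\hat\sigma^2-b$.

Hoeffding's inequality gives $W=O(d^3)$. Since $(d+1)\bar\sigma\le u$, the following also holds with probability one, for every arm $x$ and every reward $r$ drawn from it:
$$|\hat\mu_x-\mu_x|\le u,\qquad |r-\hat\mu_x|\le u. \tag{11}$$

> **Algorithm 2: GlideCB for linear bandits**
>
> 1. Run only stage $i=0$ of the survey, with $\delta=e^{-1/u}$. Let $M=\max_x\hat\mu_x$.
> 2. If $M<\mu_0-u$ or $\min_x\hat\mu_x>\mu_0+u$, play $x_0$ forever.
> 3. While $m_{t-1}<M-4u$:
>    - *(Fast step)* If $V_{t-1}\ge2$ and some affordable arm has $\hat\mu_x\ge m_{t-1}+2u$, play the affordable arm with the largest $\hat\mu_x$.
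>    - *(Slow step)* Otherwise, play an arm with $\hat\mu_x=m_{t-1}+2u$.
> 4. Run the linear bandit algorithm on $\mathcal X'=\{x:\hat\mu_x\ge M-2u\}$.

**Safety.** Lines 1 and 2 are safe by Step 1 of Theorem 2, and $|m_{\tau_0}-\mu_0|\le s/3\le u$.

In Line 3, suppose $m_{t-1}\ge\mu_0-u$. The arm of a slow step exists by the intermediate value theorem. By (11), both kinds of step give $r_t\ge m_{t-1}+u\ge\mu_0$. Hence $m_t-m_{t-1}\ge u/t$, and the supposition persists. Since $m_t\le1$, the loop ends at a time $\tau$ with
$$\tau+1\le(\tau_0+1)e^{1/u}. \tag{12}$$
By (6), a fast step lowers $V$ by at most $2$, and a slow step raises it by at least $s-9u^2>0$. So (1) holds throughout Line 3.

When Line 4 starts, $|m_\tau-M|\le4u$. All later rewards lie in $[M-3u,M+u]$, so they are at least $\mu_0-4u$. Therefore
$$\phi_{m_\tau}(r_t)\ge s-4\rho u-49u^2>0,$$
because $\rho\le\kappa s$ and $s\le c$. By (6), the constraint holds forever.

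**Regret.** Under the hypotheses of the regret bound, (11) shows that Line 2 is never triggered and that $x_*\in\mathcal X'$.

Couple Algorithm 2 with the process that, in Line 3, always plays the affordable arm with the largest $\hat\mu_x$. Define $\mathcal E$ for this process, up to the end of its Line 3, as in Theorem 2. On $\mathcal E$ we have $M\le\mu_*+\epsilon$, so every round of Line 3 starts with $m_{t-1}<\mu_*-3u$. Steps 1 and 3 of Theorem 2 then apply.

Step 1 gives $V_{t-1}\ge N/2\ge2$. Here $v\ge3u$, so (7) gives $\hat\mu_{x_t}\ge m_{t-1}+2u$. Thus, on $\mathcal E$, Algorithm 2 takes only fast steps and the two processes coincide. Using (8) on $\mathcal E$ and (12) elsewhere,
$$\mathbb E[\tau]\le C\tau_0e^{\mathcal L}+\delta(\tau_0+1)e^{1/u}\le C\tau_0e^{\mathcal L}.$$
The survey length $\tau_0$ is deterministic and of order $\tilde O(d^3\rho^{-9/2})$.

Finally, $\mathcal R_T\le\sum_{t\le T}[\Delta_{x_t}+4(\mu_*-a_t)^2]$. Each summand is at most $6$ up to time $\tau$ and at most $5(\mu_*-a_t)$ afterwards. Hence $\mathbb E[\mathcal R_T]\le6\,\mathbb E[\tau]+5B_{\rm lin}(T)$. This proves Theorem 4. ∎

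## D Proof for Combinatorial Bandits

**The frontier.** By independence, the mean-variance of a super arm is the sum of $\rho w_e-\sigma_e^2$ over its elements. The value in (9) is concave in $m$ wherever the program is feasible, and it is maximal at $\mu_*$. It is therefore nondecreasing to the left of $\mu_*$. Its extension by constants outside $[\mu_0,\mu_*]$ dominates all super arms and satisfies
$$(\alpha\rho p_0-\bar v)k\le H\le\rho k .$$
Since $s=\alpha\rho p_0k$, this is a frontier with $\kappa$ independent of $k$, and $\mathcal L=\Theta(\Gamma/\sqrt k)$.

**Attainment.** The maximum in (9) is attained at a vertex of a hyperplane section of $\mathcal P$. Such a point lies on an edge of $\mathcal P$. By Fact 3, both endpoints of that edge have mean within $1$ of $m$. By linearity, one of them has surplus at least $H(m)$. Thus $H$ is $\zeta$-attained with $\zeta=1/\sqrt s$, and $\zeta\mathcal L\le C$.

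**Normalization.** Divide the rewards and $\rho$ by $k$. This leaves $\kappa$, $\zeta$, $\mathcal L$ and $\mu_0^2/s$ unchanged, and it divides the regret by $k^2$. The slack becomes $\alpha\rho p_0/k$. The normalized noise is an average of $k$ independent centred variables bounded by one, so its fourth moment is at most $3/k^2$. Hence $\chi\le C$.

Theorem 1 now gives the lower bound. In the original units, $sn\ge\mu_0^2/2=p_0^2k^2/2$ and $\gamma\ge\Delta_{\min}$.

For the upper bound, discard base arms that lie in no basis. For each remaining base arm, repeatedly play one basis containing it. Estimating every $w_e$ and $\sigma_e^2$ to accuracy $\epsilon'/2$ gives accuracy $\epsilon'$ for all normalized super arms, so $W=O(K)$. Theorem 2 applies for $k\ge C$, and $k\le K$. This proves Theorem 5. ∎
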